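# Polynomially bounded exact penalty parameters for randomly perturbed nonlinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the size of the exact penalty parameter for nonconvex programs with $m$ equality constraints on a possibly unbounded box. The objective is bounded below, and the data have a bounded Lipschitz Jacobian with respect to $n\ge m$ of the variables. Any other variables range over an arbitrary set. We add a small Gaussian perturbation, affine or trigonometric, in the $n$ smooth variables and enlarge their box by a small random amount. With probability at least $1-p$, the perturbed problem either has optimal value above a prescribed level or has a globally exact penalty function with a polynomially bounded parameter. The polynomial involves only $n$, the Lipschitz constant, the level, the inverse noise size, $1/p$ and, for affine perturbations, the radius of the box. No constraint qualification is assumed, and the condition $n\ge m$ cannot be weakened. As a consequence, the penalty algorithm of Wang, Ma and Zhou almost surely terminates whenever the perturbed problem has a solution.

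**Keywords** Nonlinear programming · Exact penalty function · Constraint qualifications · Smoothed analysis · Penalty function algorithms

**Mathematics Subject Classification** 90C26 · 90C30 · 90C31

## 1 Introduction

An exact penalty function turns a constrained problem into one problem with simple constraints and a finite parameter. Its usefulness depends on how large that parameter must be. In the worst case it is enormous. There are quadratically constrained problems in $n$ bounded variables, with coefficients of order one, in which a point of violation $2^{-2^{\Theta(n)}}$ improves on the optimal value by a constant; see [2]. On unbounded sets there may be a duality gap, so that no parameter suffices. This paper shows that a small random perturbation of the data removes both difficulties.

We consider the problem

$$
(P)\qquad \min\ f(x,z)\quad\text{s.t.}\quad F(x,z)=0,\quad x\in[u,v],\quad z\in Z .
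$$

Here $F$ takes values in $\mathbb R^m$, the box $[u,v]\subset\mathbb R^n$ is nonempty and possibly unbounded, and $Z$ is any nonempty set. Smoothness is required only in $x$. The component $z$ may hold integer variables, slack variables or further continuous variables. When $Z$ is a singleton, $(P)$ is the problem of Wang, Ma and Zhou [14]. We write $y=(x,z)$.

Extending a construction of Huyer and Neumaier [9], the paper [14] introduces the penalty functions

$$
\widetilde f_\sigma(y,\varepsilon)=
\begin{cases}
f(y), & \varepsilon=\Delta(y,\varepsilon)=0,\\
f(y)+\frac1{2\varepsilon}\phi(\Delta(y,\varepsilon))+\sigma\beta(\varepsilon), & \varepsilon>0,\ \Delta(y,\varepsilon)<a,\\
+\infty, & \text{otherwise},
\end{cases}
\tag{1.1}
$$

where $\varepsilon\in[0,\bar\varepsilon]$ and $\Delta(y,\varepsilon)=\|F(y)-\varepsilon\omega\|^2$ for a fixed $\omega\in\mathbb R^m$. The function $\phi$ is convex and continuously differentiable on $[0,a)$, with $\phi(0)=0$ and $\phi'>0$. Exactness and finite termination of a penalty algorithm are proved in [14] without level-boundedness. The hypotheses are a bounded objective gradient and an extended Mangasarian-Fromovitz constraint qualification (EMFCQ), which requires the Jacobian of $F$ to have a full-rank limit along certain, possibly unbounded, sequences.

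Dolgopolik [6] reduced the exactness of such functions to that of the classical function $f+\sigma\|F\|$. For the latter, exactness is equivalent to calmness [4,10]. The usual sufficient conditions are constraint qualifications [8], together with regularity at infinity when the domain is unbounded [10,15].

It has long been known that perturbations help. Clarke [5] proved calmness for almost every right-hand side of inequality constraints, using monotonicity of the optimal value. Equality constraints have no such monotonicity, and the general result of Burke [4] gives only a dense set of right-hand sides. Arguments based on Sard's theorem make constraint qualifications generic [3,13], but they give no polynomial bound on the penalty parameter. Polynomial bounds in the sense of smoothed analysis [12] are known for the condition number of linear programs [7] and for related gaps in binary linear programs [1]. We know of no published bound of this kind for nonlinear equality constraints.

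Our results are the following.

(i) Suppose that $n\ge m$, that $f\ge0$, and that the Jacobian of $(f,F)$ in $x$ is bounded by $L$ and $L$-Lipschitz. Perturb the problem by noise of size $\delta$ as in Sect. 2, and let $\hat f,\hat F,\theta$ be the perturbed data and optimal value. For any level $W>0$, with probability at least $1-p$,
$$
\inf\{\hat f+\sigma\|\hat F\|\}\ \ge\ \min\{\theta,W\}
\qquad\text{for}\quad
\sigma\ge\Big(\frac{100\,n\,(L+R+W+1)}{\delta p}\Big)^{105}
$$
(Theorem 3.1). Here $R$ is the radius of the box for affine perturbations, and $R=0$ for trigonometric ones. The exponent is the same for every $m\le n$, including square systems.

(ii) The bound does not depend on $Z$. In a large problem it is therefore enough to perturb $m$ smooth variables, and the number of remaining variables plays no role. For trigonometric perturbations the bound does not depend on the box either. On unbounded sets, exactness then holds almost surely whenever the perturbed problem is feasible (Corollary 3.1).

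(iii) Perturbing $m-1$ variables, or only the objective and the right-hand side, can leave a duality gap (Example 4.1). Moreover, EMFCQ and every error bound can still fail after the perturbation (Example 4.2). The theorem therefore cannot be obtained by verifying one of them.

(iv) Under the assumptions of (i), and with $\beta(\varepsilon)\ge\beta_1\varepsilon$ for some $\beta_1>0$, the functions (1.1) inherit a polynomial bound. Outside an event of probability $p$, the algorithm of [14] stops after logarithmically many iterations whenever the perturbed problem has a solution of value at most $W$ (Theorem 5.1).

These statements concern global minimizers of the perturbed problem. They do not compare its value with that of $(P)$, and they do not bound the cost of solving a penalty subproblem. We have not tried to reduce the exponent.

Section 2 defines the perturbations. Section 3 proves the exact penalty property, and Sect. 4 gives examples that delimit it. Section 5 treats the functions (1.1) and the penalty algorithm.

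## 2 A class of perturbed problems

Vectors carry the Euclidean norm and matrices the operator norm; $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Derivatives are taken in $x$ unless stated otherwise. For $s\ge0$ let $X_s=\prod_i[u_i-s,v_i+s]$.

**Assumption (A)**

$(A_1)$ $1\le m\le n$, and $f\ge0$ on $X_1\times Z$.

$(A_2)$ For every $z\in Z$, the map $(f,F)(\cdot,z)$ is differentiable on $X_1$. Its Jacobian has norm at most $L$ and is $L$-Lipschitz.

Any objective that is bounded below becomes nonnegative after adding a constant. We use one of two maps $\Psi=(\psi_1,\dots,\psi_N)$.

(a) *Affine type.* The box is bounded, $\Psi(x)=x$, and $R=\max_i\max\{|u_i|,|v_i|\}$.

(b) *Trigonometric type.* The box is arbitrary, $\Psi(x)=(\sin x_1,\cos x_1,\dots,\sin x_n,\cos x_n)$, and $R=0$.

In both cases $N\le2n$ and $|\psi_l|\le R+1$ on $X_1$. Each $\psi_l$ depends on one coordinate. The Jacobian of $\Psi$ has norm 1 and is 1-Lipschitz. For every $i$ and every value of $x_i$, some $\psi_l$ satisfies $|\partial\psi_l/\partial x_i|\ge1/2$.

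Fix $\delta\in(0,1/2]$. Let the entries of $c\in\mathbb R^N$, $A\in\mathbb R^{m\times N}$ and $b\in\mathbb R^m$ be Gaussian with mean 0 and variance $\delta^2$. Let $s$ be uniform on $[0,\delta]$, and let all these variables be independent. Put

$$
\hat f(y)=f(y)+c^T\Psi(x),\qquad \hat F(y)=F(y)+A\Psi(x)-b .
$$

The perturbed problem is

$$
(\hat P)\qquad \min\ \hat f(y)\quad\text{s.t.}\quad \hat F(y)=0,\quad y\in X_s\times Z .
$$

Let $\theta$ be its optimal value, with $\theta=+\infty$ if it is infeasible, and let

$$
\ell(\sigma)=\inf\{\hat f(y)+\sigma\|\hat F(y)\| \mid y\in X_s\times Z\}.
$$

Clearly $\ell(\sigma)\le\theta$. If $\ell(\sigma)=\theta<+\infty$, then for every larger parameter the penalty problem and $(\hat P)$ have the same global minimizers. A statement is said to hold with probability at least $1-p$ if it holds on an event of that probability.

Given $W>0$ and $p\in(0,1)$, set

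$$
T=\frac{100\,n\,(L+R+W+1)}{\delta p}. \tag{2.1}
$$

We use the following consequences without comment:

$$
\frac nT\le\frac p{200},\qquad L,W\le\frac T{200},\qquad N(R+1)\le\frac T{100},\qquad \frac{R+2}{\delta}\le\frac T{50}.
$$

Let $E$ be the event $\|c\|^2+\|A\|_{\mathrm F}^2\le T^2/4$. The left side has mean at most $n^2$, so Markov's inequality gives $\mathbb P(E)\ge1-p/2$. On $E$, the Jacobian of $(\hat f,\hat F)$ has norm at most $T$ and is $T$-Lipschitz. In addition,

$$
\hat f\ge W-T^2\quad\text{on }X_1\times Z,\quad\text{whenever }\|c\|\le T/2. \tag{2.2}
$$

## 3 Exact penalty property

Until the proof of Theorem 3.1, we assume that (A) holds, that $Z$ is finite and that the box is bounded. We fix $\sigma=T^{105}$.

We first move the bounds into the objective. On $X_1\times Z$ define

$$
\pi(x)=\sum_{i=1}^n\operatorname{dist}(x_i,[u_i-s,v_i+s]),\qquad h=\hat f+T^4\pi,\qquad G=h+\sigma\|\hat F\|,
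$$

$$
\vartheta=\min\big\{W,\ \inf\{h(y)\mid y\in X_1\times Z,\ \hat F(y)=0\}\big\}.
$$

On $E$, the function $h$ is $T^5$-Lipschitz in $x$. We call $u_i-s$ and $v_i+s$ the *breakpoints* of coordinate $i$.

The first lemma is a form of the classical maximal inequality for monotone functions. The second is a quantitative version of Clarke's argument [5].

**Lemma 3.1** *Let $\varphi:\mathbb R\to[W-T^2,W]$ and $\Lambda>0$. The set of $\lambda$ such that*
$$
\sup_{\lambda'\ge\lambda+\tau}\varphi(\lambda')<\varphi(\lambda)-\Lambda\tau\quad\text{for some }\tau>0
$$
*has outer measure at most $5T^2/\Lambda$.*

*Proof* The function $\bar\varphi(\lambda)=\sup_{\lambda'\ge\lambda}\varphi(\lambda')$ is nonincreasing. It drops by more than $\Lambda\tau$ on each interval $[\lambda,\lambda+\tau]$ in the statement. Hence any disjoint family of these intervals has total length at most $T^2/\Lambda$. The Vitali covering lemma gives the result. □

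**Lemma 3.2** $\mathbb P(E\text{ and }\vartheta<\min\{\theta,W\})\le1/T$.

*Proof* Fix $(c,A,b)$ satisfying $E$. For $\lambda\in[0,1]$, let $\varphi(\lambda)$ be the smaller of $W$ and the optimal value of $(\hat P)$ with the box $X_\lambda$. Extend $\varphi$ by $\varphi(0)$ to the left and by $\varphi(1)$ to the right.

Suppose that $\vartheta<\min\{\theta,W\}=\varphi(s)$. Then $\vartheta=h(y)$ at some zero $y$ of $\hat F$ with $\tau:=\pi(x)>0$. Since $x\in X_{\min\{s+\tau,1\}}$,
$$
\sup_{\lambda'\ge s+\tau}\varphi(\lambda')\le\hat f(y)<\varphi(s)-T^4\tau .
$$
By (2.2) and Lemma 3.1, this has probability at most $5T^{-2}/\delta\le1/T$. □

In Lemmas 3.3–3.6 the value of $s$ is fixed, and all estimates are uniform in $s$.

Order $Z$, and call the lexicographically smallest minimizer of $G$ on a nonempty compact set its *first minimizer*. By successive applications of the measurable maximum theorem, the first minimizers used below are Borel functions of their parameters. Let $y^*=(x^*,z^*)$ be the first minimizer on $X_1\times Z$. It is also the first minimizer on every compact subset that contains it.

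We have to bound the probability of

$$
B=E\cap\{G(y^*)<\vartheta\}.
$$

At a point with $\hat F(y)\ne0$, let $J$ be the $m\times n$ Jacobian of $\hat F$, and put

$$
q=\frac{\hat F(y)}{\|\hat F(y)\|},\qquad K=\{d\in\mathbb R^n\mid Jd\in\mathbb Rq\}.
$$

Let $\Pi$ be the orthogonal projector onto $K$. The subspace $K$ is defined by $m-1$ linear equations, so $K\ne\{0\}$. This is the essential use of $n\ge m$. Define

$$
\kappa_1=\min\{\|J^Tq'\|\mid q'\perp q,\ \|q'\|=1\},\qquad \kappa_2=\sigma\|\Pi J^Tq\|,
$$

with $\kappa_1=+\infty$ if $m=1$.

On $B$ we have $\hat F(y^*)\ne0$ and $G(y^*)<W$. By (2.2), $\pi(x^*)\le T^{-2}$, so $x^*$ has distance at least $1/4$ from the boundary of $X_1$. Since $y^*$ minimizes $G$ and $h$ is $T^5$-Lipschitz, we also have

$$
0<\|\hat F(y^*)\|\le T^2/\sigma,\qquad \|J^Tq\|\le T^5/\sigma\quad\text{at }y^*. \tag{3.1}
$$

Thus $J$ is nearly singular at $y^*$. We shall show that it is unlikely to be degenerate in any further way. The difficulty is that $y^*$ depends on $A$. We overcome it by guessing one number, after which the minimizer is determined while a column of $A$ remains random. This kind of conditioning is familiar from the smoothed analysis of discrete problems [1,11].

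**Lemma 3.3** *Fix $l$, $t$ and $\gamma>0$. Let $Y\subset X_1\times Z$ be a nonempty compact set, independent of $(c,A,b)$, on which $\psi_l=t$. At the first minimizer of $G$ on $Y$, the following bounds hold, where each event includes the condition $\hat F\ne0$:*

(1) $\mathbb P\big(\|\nabla\psi_l\|\ge1/T,\ \|J^Tq\|\le T^5/\sigma\big)\le T^7/\sigma$;

(2) $\mathbb P\big(\|\Pi\nabla\psi_l\|\ge1/T,\ \kappa_2\le\gamma\big)\le\gamma T^2/\sigma$;

(3) $\mathbb P\big(\|\Pi\nabla\psi_l\|\ge1/T,\ \|J^Tq\|\le T^5/\sigma,\ \kappa_1\le\gamma\big)\le\gamma T^{10}/\sigma$.

*Proof* Let $A_l$ be column $l$ of $A$. Condition on $c$, on the other columns, and on $b-tA_l$. These determine $G$ and $\hat F$ on $Y$. They therefore determine the first minimizer, the vectors $q$ and $\nabla\psi_l$, and the matrix $J_0$ in
$$
J=J_0+A_l\nabla\psi_l^T .
$$
The conditional law of $A_l$ is Gaussian with covariance $\delta^2(1+t^2)^{-1}I$, and $|t|\le R+1$. Its components along orthonormal vectors are independent. Each lies in a given interval of half-length $\lambda$ with probability at most $T\lambda$. Put $\zeta=q^TA_l$.

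(1) We have $J^Tq=J_0^Tq+\zeta\nabla\psi_l$. The event confines $\zeta$ to an interval of half-length $T^6/\sigma$.

(2) Condition also on $A_l-\zeta q$. This determines $(I-qq^T)J$, and hence $\Pi$. Since $\Pi J^Tq=\Pi J_0^Tq+\zeta\Pi\nabla\psi_l$, the event confines $\zeta$ to an interval of half-length $\gamma T/\sigma$.

(3) We may assume that $m\ge2$ and $\|\nabla\psi_l\|\ge1/T$. Put $e=\nabla\psi_l/\|\nabla\psi_l\|$ and $Q=I-ee^T$. The matrix $QJ^T=QJ_0^T$ is determined by the conditioning. Choose a unit vector $q_0\perp q$ that minimizes $\|QJ_0^Tq_0\|$.

On the event in question, $\|QJ^Tq_0\|\le\kappa_1\le\gamma$. The unit vector $d=\Pi\nabla\psi_l/\|\Pi\nabla\psi_l\|$ lies in $K$ and satisfies $e^Td\ge1/T$. Hence
$$
0=q_0^TJd=(q_0^TJe)(e^Td)+(QJ^Tq_0)^Td,
$$
which gives $|q_0^TJe|\le\gamma T$. Now $q_0^TJe=q_0^TJ_0e+\|\nabla\psi_l\|\,q_0^TA_l$. So $q_0^TA_l$ lies in a fixed interval of half-length $\gamma T^2$, which has probability at most $\gamma T^3$. Independently, $\zeta$ must lie in the interval found in (1). □

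The number $t=\psi_l(x^*)$ ranges over a continuum, so we cannot sum over its values. The next lemma replaces the sum by an integral, using the random coefficient $c_l$. Its proof is a one-dimensional change of variables of Alexandrov–Bakelman–Pucci type. The resulting factor $\sigma$ cancels the factor $1/\sigma$ in Lemma 3.3.

Let $B'$ be the part of $B$ on which no coordinate of $x^*$ equals one of its breakpoints.

**Lemma 3.4** *Fix $l$ and $\alpha>0$. Let $\mathcal Q$ be a Borel property of $(y,A,b)$ that implies $\hat F(y)\ne0$ and $\|\Pi\nabla\psi_l\|\ge\alpha$. For $t\in\psi_l(X_1)$, let $y_t$ be the first minimizer of $G$ on $\{\psi_l=t\}$. Then*
$$
\mathbb P(B'\text{ and }y^*\text{ has }\mathcal Q)\le\frac{\sigma T^2}{\alpha^2}\int_{\psi_l(X_1)}\mathbb P(y_t\text{ has }\mathcal Q)\,dt .
$$

*Proof* Fix all random variables except $c_l$. The points $y_t$ and the set $S=\{t\mid y_t\text{ has }\mathcal Q\}$ do not depend on $c_l$. The function $M(c_l)=G(y^*)$ is concave, and $t(c_l)=\psi_l(x^*)$ is a supergradient of it. Thus $t(\cdot)$ is nonincreasing and $M$ is a primitive of it.

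Let $C$ be the set of values $c_l$ for which $B'$ holds and $y^*$ has $\mathcal Q$. Since $y^*=y_{t(c_l)}$, we have $t(C)\subset S$.

Take $c_l\in C$, and a unit vector $d\in K$ with $\alpha':=\nabla\psi_l^Td\ge\alpha$. Near $x^*$ the function $\pi$ is affine and $G$ is differentiable, so
$$
\nabla h(y^*)+\sigma J^Tq=0. \tag{3.2}
$$
Since $Jd$ is parallel to $\hat F(y^*)$, for small $|\tau|$ we have
$$
\|\hat F(x^*+\tau d,z^*)\|\le\|\hat F(y^*)\|+\tau q^TJd+T\tau^2/2 .
$$
The quadratic term here does not depend on how small $\|\hat F(y^*)\|$ is. With (3.2), it follows that $G(x^*+\tau d,z^*)\le G(y^*)+\sigma T\tau^2$.

Use this point as a competitor for the coefficient $c_l+\lambda$, with $\tau=-\lambda\alpha'/(2\sigma T)$. As $\lambda\to0$,
$$
M(c_l+\lambda)\le M(c_l)+\lambda\,t(c_l)-\frac{\alpha^2\lambda^2}{4\sigma T}+O(|\lambda|^3).
$$
Hence $|t'|\ge\alpha^2/(2\sigma T)$ at every point of $C$ where $t(\cdot)$ is differentiable, and so almost everywhere on $C$.

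A monotone function satisfies $\int_{t^{-1}(S)}|t'|\le|S|$, where $|\cdot|$ is Lebesgue measure. This is clear for intervals and extends to Borel sets by regularity. Therefore $|C|\le2\sigma T\alpha^{-2}|S|$. The density of $c_l$ is at most $T/2$. Averaging over the other variables and applying Fubini's theorem completes the proof. □

**Lemma 3.5** *Put $r=T^{-37}$. Outside an event of probability at most $4/T$, the event $B$ implies the following statements at $y^*$:*

(1) *no coordinate of $x^*$ equals one of its breakpoints;*

(2) *$\kappa_1>T^{-16}$ and $\kappa_2>T^{-8}$;*

(3) *if $x_i^*$ is within $r$ of one of its breakpoints, then $\|\Pi e_i\|<T^{-13}$, where $e_i$ is the $i$th unit vector.*

*Proof* (1) For each coordinate $i$ and each of its breakpoints, let $Y$ be the set on which $x_i$ equals that breakpoint. Choose $l$ with $|\partial\psi_l/\partial x_i|\ge1/2$ there. By (3.1) and Lemma 3.3(1), $\mathbb P(B\setminus B')\le2nT^7/\sigma\le1/T$.

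(2) A unit vector $d$ has a coordinate of modulus at least $n^{-1/2}$. Hence, at every point,
$$
|\nabla\psi_l^Td|\ge\frac1{2\sqrt n}\ge\frac1T\quad\text{for some }l. \tag{3.3}
$$
Since $K\ne\{0\}$, some $l$ satisfies $\|\Pi\nabla\psi_l\|\ge1/T$ at $y^*$. Apply Lemma 3.4 with $\alpha=1/T$ to the properties in Lemma 3.3(3) and 3.3(2), and sum over $l$. The total length of the domains of integration is at most $2N(R+1)\le T$. We obtain
$$
\mathbb P(B',\ \kappa_1\le\gamma)\le T^{15}\gamma,\qquad \mathbb P(B',\ \kappa_2\le\gamma)\le T^{7}\gamma .
$$
For the stated thresholds, each bound equals $1/T$.

(3) Suppose that $B'$ holds and that (3) fails for $i$. Choose $l$ with $|\partial\psi_l/\partial x_i|\ge1/2$ at $x^*$. Then $y^*$ has the following property: $\hat F\ne0$, the coordinate on which $\psi_l$ depends is within $r$ of one of its breakpoints, and
$$
\|J^Tq\|\le T^5/\sigma,\qquad \|\nabla\psi_l\|\ge1/2,\qquad \|\Pi\nabla\psi_l\|\ge T^{-13}/2 .
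$$
The point $y_t$ can have this property only for $t$ in a fixed set of measure at most $4r$. Lemmas 3.4 and 3.3(1) bound the total probability by
$$
N\cdot4\sigma T^{28}\cdot4r\cdot T^7/\sigma\le T^{36}r=1/T .
$$
□

In the remaining case, we construct a curve on which all constraints but one hold and the objective stays low. The intermediate value theorem then supplies the monotonicity that equality constraints otherwise lack.

**Lemma 3.6** *The probability that $B$ and statements (1)–(3) of Lemma 3.5 all hold is at most $1/T$.*

*Proof* Assume that they hold. We suppress $z^*$ and write $\eta=\|\hat F(x^*)\|$. Put $d=\Pi J^Tq/\|\Pi J^Tq\|$. By (3.1) and (3.2),
$$
\nabla h(x^*)^Td=-\kappa_2<-T^{-8},\qquad \|Jd\|=|q^TJd|\le T^5/\sigma .
$$
For $0\le\tau\le r$ it follows that
$$
\|\hat F(x^*+\tau d)\|\le\mu(\tau):=\eta+\tau T^5/\sigma+T\tau^2\le2T^{-36}r. \tag{3.4}
$$

*Step 1: the curve.* Choose $j$ with $|q_j|\ge m^{-1/2}$. Let $\hat F_-$ and $J_-$ be obtained by deleting row $j$. If $w$ is a unit vector with $w_j=0$, its component orthogonal to $q$ has norm at least $m^{-1/2}$. Thus
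$$
\|J^Tw\|\ge T^{-16}m^{-1/2}-T^5/\sigma\ge2T^{-17}.
$$
So $J_-$ has full row rank, and its pseudoinverse satisfies $\|J_-^+\|\le T^{17}/2$.

On the ball of radius $r$ in the range of $J_-^T$, consider the map
$$
w\mapsto w-J_-^+\hat F_-(x^*+\tau d+w).
$$
Its Lipschitz constant is at most $\|J_-^+\|\cdot2Tr\le1/2$, and its value at 0 has norm at most $T^{17}\mu(\tau)/2\le r/2$. It therefore has a fixed point $w(\tau)$, continuous in $\tau$, with
$$
\|w(\tau)\|\le T^{17}\mu(\tau)\le2T^{-19}r. \tag{3.5}
$$
If $m=1$, take $w(\tau)=0$. The curve $x(\tau)=x^*+\tau d+w(\tau)$ lies in $X_1$ and satisfies every equation except possibly the $j$th.

*Step 2: the objective on the curve.* Along $x^*+\tau d$, only coordinates within $r$ of a breakpoint can cross one. These satisfy $|d_i|\le\|\Pi e_i\|<T^{-13}$. Hence $T^4\pi$ exceeds its linearization at $x^*$ by at most $2nT^{-9}\tau$. Using (3.5) and the Lipschitz constant of $h$, we get
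$$
h(x(\tau))\le h(x^*)-T^{-8}\tau+T\tau^2+2nT^{-9}\tau+T^{22}\mu(\tau).
$$
The positive terms involving $\tau$ add up to at most $(T^{-36}+T^{-8}/100+T^{-78}+T^{-14})\tau\le T^{-8}\tau$. Therefore
$$
h(x(\tau))\le h(x^*)+T^{22}\eta\le G(y^*)-\sigma\eta/2\qquad(0\le\tau\le r). \tag{3.6}
$$

*Step 3: the last equation.* Choose $l$ as in (3.3) for this $d$, and put $t_0=\psi_l(x(0))$ and $t_1=\psi_l(x(r))$. By (3.5),
$$
|t_1-t_0|\ge r/T-r^2/2-4T^{-19}r\ge3T^{-39}.
$$
So some $t\in T^{-39}\mathbb Z$ lies between $t_0$ and $t_1$, at distance at least $T^{-39}$ from both.

Replace $(A_{jl},b_j)$ by $(A_{jl}+\lambda,b_j+\lambda t)$, and let $\vartheta(\lambda)$ be the new value of $\vartheta$. This changes neither $h$ nor $\hat F_-$. The values of the $j$th constraint at the ends of the curve become
$$
\hat F_j(x(0))+\lambda(t_0-t)\qquad\text{and}\qquad \hat F_j(x(r))+\lambda(t_1-t).
$$
Their product is a quadratic in $\lambda$ with negative leading coefficient. If $\lambda_0$ is the zero of the first factor, the product is nonpositive on $[\lambda_0,\infty)$ or on $(-\infty,\lambda_0]$. For such $\lambda$, some point of the curve satisfies all $m$ equations.

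By (3.5), $|\hat F_j(x(0))|\le\eta+T^{18}\eta\le T^{19}\eta$. Thus $|\lambda_0|\le\tau_0:=T^{58}\eta$. Now (3.6) and $G(y^*)<\vartheta(0)$ show that, for one choice of sign,
$$
\sup_{\lambda\ge\tau_0}\vartheta(\pm\lambda)<\vartheta(0)-\frac{\sigma}{2T^{58}}\,\tau_0 . \tag{3.7}
$$

*Step 4: the probability.* Fix $j$, $l$, $t$ and the sign. Consider the event that $\|c\|\le T/2$ and (3.7) holds for some $\tau_0>0$. It is measurable, because $\vartheta$ is lower semicontinuous in $(c,A,b)$ and $\tau_0$ may be taken rational.

Condition on $b_j-tA_{jl}$ and on all variables other than $A_{jl}$ and $b_j$. Then $A_{jl}$ has density at most $T/50$. By (2.2) and Lemma 3.1, the event has probability at most $(T/50)\cdot10T^{60}/\sigma\le T^{61}/\sigma$. Since $|t|\le R+1$, there are at most $T^{41}$ choices of $j$, $l$, $t$ and the sign. The total is at most $T^{102}/\sigma\le1/T$. □

We now drop the restrictions on $Z$ and on the box.

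**Theorem 3.1** *Suppose that Assumption (A) holds, and let $(\hat P)$ be a perturbation of type (a) or (b). Let $W>0$ and $p\in(0,1)$, and define $T$ by (2.1). With probability at least $1-p$,*
$$
\hat f(y)+T^{105}\|\hat F(y)\|\ge\min\{\theta,W\}\qquad\text{for all }y\in X_s\times Z. \tag{3.8}
$$
*On this event, $\theta\le W$ implies that $\ell(\sigma)=\theta$ for all $\sigma\ge T^{105}$.*

*Proof* Let $\sigma=T^{105}$. Suppose first that $Z$ is finite and the box is bounded. Lemmas 3.5 and 3.6 give $\mathbb P(B)\le5/T$. Together with Lemma 3.2, this shows that
$$
\ell(\sigma)\ge G(y^*)\ge\vartheta\ge\min\{\theta,W\}
$$
outside an event of probability at most $p/2+6/T\le p$.

In general, the family $\{(f,F)(\cdot,z)\mid z\in Z\}$ is separable for locally uniform convergence on $X_1$. Choose $z_1,z_2,\dots$ giving a dense subfamily. For large $k$, restrict $Z$ to $\{z_1,\dots,z_k\}$ and replace infinite bounds by $\pm k$. Infinite bounds occur only in type (b), so $T$ is unchanged.

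Let $\ell_k$ and $\theta_k$ refer to the restricted problem. For every outcome, $\ell_k(\sigma)$ decreases to $\ell(\sigma)$, and $\theta_k\ge\theta$. If (3.8) fails, then $\ell_k(\sigma)<\min\{\theta_k,W\}$ for all large $k$. By Fatou's lemma, the latter event has probability at most $p$. □

**Corollary 3.1** *Under Assumption (A), almost surely, either $(\hat P)$ is infeasible or $\ell(\sigma)=\theta$ for some finite $\sigma$.*

*Proof* Apply Theorem 3.1 with $W=k$ and $p=2^{-k}$ for $k=1,2,\dots$, and use the Borel–Cantelli lemma. □

For a standard problem on a bounded box, the level $W$ can be eliminated.

**Corollary 3.2** *Let $Z$ be a singleton, let $1\le m\le n$, and suppose that $(A_2)$ holds. For a perturbation of type (a), with probability at least $1-2p$, either $(\hat P)$ is infeasible or $\ell(\sigma)=\theta$ for all*
$$
\sigma\ge\Big(\frac{400\,n^2(L+1)(R+1)}{\delta p^2}\Big)^{105}.
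$$

*Proof* Normalize $\min_{X_1}f=0$, so that $f\le2L\sqrt n\,(R+1)$. Since $\mathbb E\|c\|_1\le n$, with probability at least $1-p$ we have
$$
\hat f\le W:=2L\sqrt n\,(R+1)+n(R+1)/p\quad\text{on }X_1 .
$$
Also $L+R+W+1\le4n(L+1)(R+1)/p$. Apply Theorem 3.1. □

*Remark 3.1* An inequality constraint can be written as an equation whose nonnegative slack is part of $z$. It then counts towards $m$. Constraints that do not involve $x$ belong to the definition of $Z$; they are neither counted nor perturbed.

## 4 Limits of the exact penalty property

Let $(g_k)_{k\in\mathbb Z}$ enumerate the rationals. Choose a smooth function $g:\mathbb R\to\mathbb R$ that equals $g_k$ on $[3k,3k+2]$. By continuity, $g$ is onto. Choose a smooth 3-periodic function $\chi:\mathbb R\to[0,1]$ that vanishes at the points $3k+1$ and equals 1 outside the intervals $(3k,3k+2)$. Then $\chi(z)=1$ whenever $g(z)$ is irrational.

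The first example shows that the number of perturbed variables in Theorem 3.1 is the least possible.

*Example 4.1* Let $m\ge2$ and $n=m-1$. Consider
$$
\min\ \chi(z)\quad\text{s.t.}\quad x=0,\quad g(z)=0,\quad x\in\mathbb R^{m-1},\quad z\in\mathbb R,
$$
with a perturbation of type (b). All assumptions except $m\le n$ hold.

With probability at least $1-2m^2\delta^2$ we have $\|A\|<1$. The first $m-1$ perturbed equations then have a unique solution $\bar x$, which does not depend on $b_m$. The last equation prescribes a value of $g(z)$ that is almost surely irrational. Thus $(\hat P)$ is feasible and $\theta=1+c^T\Psi(\bar x)$. The points $(\bar x,3k+1)$ have objective value $\theta-1$ and arbitrarily small violation. Hence
$$
\ell(\sigma)\le\theta-1\quad\text{for every }\sigma .
$$

Now add a variable $x_m$ on which $f$ and $F$ do not depend, so that $n=m$, but set $A=0$. The same argument gives the same gap almost surely. So it does not suffice to perturb the objective and the right-hand side.

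The second example shows that the perturbation does not restore regularity of the constraints.

*Example 4.2* Let $m=n=1$, $[u,v]=[-1,1]$, $Z=\mathbb R$, $f=0$ and $F(x,z)=x^2+g(z)$. Theorem 3.1 applies to a perturbation of type (a), for which
$$
\hat F(x,z)=(x+A/2)^2+g(z)-b-A^2/4 .
$$
Suppose that $|A|\le1$, which has probability at least $1-\delta^2$. Take indices $k$ for which $g_k$ decreases strictly to $b+A^2/4$.

At the points $(-A/2,3k+1)$ the violation tends to zero, the full gradient of $\hat F$ vanishes, and the distance to the feasible set is at least 1. Thus EMFCQ fails along this sequence, and no error bound holds on the whole domain. Moreover, for every $\sigma>|c|$, the points $(-A/2-c/(2\sigma),3k+1)$ are infeasible local minimizers of $\hat f+\sigma|\hat F|$. The theorem therefore does not extend to local minimizers.

Finally, the parameter must grow at least linearly in $W/(\delta p)$.

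*Example 4.3* Let $m=n=1$, $[u,v]=[-1,1]$, $Z=\{0,1\}$, $W>2$ and $\delta\le1/4$. Put
$$
(f,F)(x,0)=(0,x^2),\qquad (f,F)(x,1)=(W-1,x),
$$
and use type (a). For $\lambda\in(0,1]$, consider the event
$$
|A|,|c|\le\delta,\qquad 0<-b-A^2/4\le\lambda\delta .
$$
Its probability is at least $c_0\lambda$ for an absolute constant $c_0>0$. On this event only $z=1$ is feasible, and $W-3/2\le\theta\le W$. The point $(-A/2,0)$ has objective value at most $1/2$ and violation at most $\lambda\delta$. Exactness therefore requires $\sigma\ge(W-2)/(\lambda\delta)$.

## 5 Penalty function methods

Let $\widetilde f_\sigma$ now be the function (1.1) formed with $\hat f$ and $\hat F$ on $X_s\times Z\times[0,\bar\varepsilon]$. We assume that $\beta(\varepsilon)\ge\beta_1\varepsilon$ for some $\beta_1>0$. This follows from the hypotheses on $\beta$ in [14, Theorem 3.1].

**Algorithm 5.1** ([14]) Choose $\sigma_0\ge1$, $\rho>1$ and tolerances $\xi_0,\bar\xi>0$. For $k=0,1,\dots$:

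*Step 1.* If $\widetilde f_{\sigma_k}$ has a global minimizer, let $(y^k,\varepsilon_k)$ be one, and stop if $\varepsilon_k=0$.

*Step 2.* If it has none, let $(y^k,\varepsilon_k)$ be within $\xi_k$ of its infimum, and stop if $\varepsilon_k=0$ and $\xi_k\le\bar\xi$.

*Step 3.* Set $\xi_{k+1}=\xi_k/2$. Set $\sigma_{k+1}=\rho\sigma_k$ if $\varepsilon_k>0$, and $\sigma_{k+1}=\sigma_k$ otherwise.

Write $\log^+$ for the positive part of the logarithm.

**Theorem 5.1** *Under the assumptions of Theorem 3.1, put*
$$
\bar\sigma=\frac1{\beta_1}\Big(1+\|\omega\|T^{105}+\frac{T^{210}}{2\phi'(0)}\Big).
$$
*With probability at least $1-p$, either $\theta>W$ or both of the following statements hold.*

(1) *For $\sigma\ge\bar\sigma$, the infimum of $\widetilde f_\sigma$ is $\theta$. Its global minimizers are exactly the pairs $(y,0)$ in which $y$ solves $(\hat P)$.*

(2) *If $(\hat P)$ has a solution, Algorithm 5.1 stops at a feasible point that is optimal or $\bar\xi$-optimal, after at most*
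$$
1+\lceil\log^+_\rho\bar\sigma\rceil+\lceil\log_2^+(\xi_0/\bar\xi)\rceil
$$
*iterations.*

*Proof* Assume (3.8) and $\theta\le W$, and put $\sigma_*=T^{105}$. We compare the two penalty functions as in [6]. Let $\varepsilon>0$ and $\Delta=\Delta(y,\varepsilon)<a$. Convexity gives $\phi(\Delta)\ge\phi'(0)\Delta$, so
$$
\sigma_*\|\hat F(y)\|\le\sigma_*\sqrt\Delta+\sigma_*\varepsilon\|\omega\|\le\frac{\phi(\Delta)}{2\varepsilon}+\frac{\sigma_*^2\varepsilon}{2\phi'(0)}+\sigma_*\varepsilon\|\omega\| .
$$
For $\sigma\ge\bar\sigma$, this and (3.8) yield
$$
\widetilde f_\sigma(y,\varepsilon)\ge\hat f(y)+\sigma_*\|\hat F(y)\|+\varepsilon\ge\theta+\varepsilon .
$$
At $\varepsilon=0$, the function $\widetilde f_\sigma$ equals $\hat f$ at feasible points and $+\infty$ elsewhere. This proves (1).

If $(\hat P)$ has a solution, then by (1) the algorithm stops as soon as $\sigma_k\ge\bar\sigma$. An iteration that does not stop either multiplies $\sigma_k$ by $\rho$ or has $\xi_k>\bar\xi$. This gives the stated count. At termination $\varepsilon_k=0$, so $y^k$ is feasible. Since $\inf\widetilde f_{\sigma_k}\le\theta$, the point $y^k$ is optimal or $\bar\xi$-optimal. □

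For fixed $\phi$, $\beta$, $\omega$, $\rho$ and tolerances, the bound in (2) is $O(\log T)$. Applying the same proof with the finite parameter of Corollary 3.1 gives our last result. It requires neither EMFCQ nor, in type (b), any bound on the domain.

**Corollary 5.1** *Under Assumption (A), the following holds almost surely. If $(\hat P)$ is feasible, then $\inf\widetilde f_\sigma=\theta$ for all large $\sigma$, so the duality gap is zero. If $(\hat P)$ has a solution, then Algorithm 5.1 stops after finitely many iterations.*
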